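# Limit Curves of an Iterative Method for Split Feasibility Problems over Fixed Point Sets: A Characterization and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We run the algorithm of Suantai, Petrot and Suwannaprapa with constant parameters and a fixed starting point. We regard its weak limit as a function, on a compact interval, of the step size attached to the constraint $Lx\in F(T)$, and we determine which curves arise when the Hilbert spaces and the data are free. A curve in $\mathbb R^d$ arises if and only if its coordinates are differences of bounded semicontinuous functions. General curves are characterized by a single semicontinuity condition. We also solve the problem for each individual linear nonexpansive mapping $T\neq I$. If $I-T$ is angle bounded, then $T$ produces exactly the Lipschitz curves. Otherwise, $T$ produces every curve that any nonexpansive mapping can produce. The constructions use infinite-dimensional spaces.

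**Keywords:** split feasibility problem; nonexpansive mapping; weak limit; angle-bounded operator; difference of semicontinuous functions

**MSC:** 26A21; 47H05; 47H09; 47J25

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under a bounded linear operator $L:H_1\to H_2$ lies in another. Its standard solver is the CQ algorithm of Byrne [2]. Takahashi et al. [3] replaced the two sets by the zeros of a maximal monotone operator $B$ and the fixed points of a nonexpansive mapping $T$. With constant parameters, their method is
$$x_{n+1}=J^B_\lambda\big(x_n-\gamma L^*(I-T)Lx_n\big).\tag{1}$$
Suantai et al. [4] added an inverse strongly monotone operator $A$ and nonexpansive mappings $S_1,\dots,S_N$, and looked for a point of
$$\Gamma:=\bigcap_{i=1}^NF(S_i)\cap(A+B)^{-1}0\cap L^{-1}F(T).\tag{2}$$
With constant parameters and $U_i=(1-\kappa_i)I+\kappa_iS_i$, their weakly convergent method is
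$$\begin{aligned}y_n&=J^B_\lambda(I-\lambda A)\big(x_n-\gamma L^*(I-T)Lx_n\big),\\x_{n+1}&=\alpha x_n+(1-\alpha)U_N\cdots U_1y_n.\end{aligned}\tag{3}$$

The set $\Gamma$ does not depend on $\gamma$, but the solution that is found does. The last row of Table 2 in [4] reports three runs that differ only in $\gamma$. As $\gamma$ increases, the first coordinate of the computed solution takes the values $1.5721$, $1.5947$ and $1.3762$. This suggests a question:

*Which curves $\gamma\mapsto\text{w-}\lim x_n(\gamma)$ can Algorithm (3) produce, and how does the answer depend on $T$?*

When all the data are linear, the limit is $P_\Gamma x_1$ by the theorem of Baillon, Bruck and Reich [5], so the curve is constant. For nonlinear data, Baillon et al. [6] and Cominetti et al. [7] studied the limits of under-relaxed cyclic iterations as the relaxation parameter tends to zero. Genel and Lindenstrauss [8], Hundal [9], and Bauschke and Tung [10] constructed individual orbits that converge weakly but not strongly. None of these works describes the class of limit curves.

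In this paper, we determine that class. We also determine it for each fixed linear $T\ne I$, and find that only two answers are possible (Theorem 1). We borrow one device from [8,10]: an orbit is placed along a weakly null curve, and the mapping is then obtained from the Kirszbraun–Valentine theorem. Our task is to prescribe a continuum of orbits with a common starting point, while $\gamma$ enters only through a mapping $T$ that is given in advance.

## 2. Preliminaries

All Hilbert spaces are real, and $\rightharpoonup$ denotes weak convergence. We write $F(T)$ for the fixed point set of $T$ and put $J^B_\lambda=(I+\lambda B)^{-1}$. Our terminology for nonexpansive, averaged and monotone operators is that of [4,11].

**Lemma 1** (Kirszbraun–Valentine [12]). *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

Let $T$ be linear and nonexpansive. Put $M=I-T$ and $q(v)=\langle Mv,v\rangle$. Expanding $\|Tv\|^2\le\|v\|^2$ and $\|T^*v\|^2\le\|v\|^2$ gives
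$$\|Mv\|^2\le2q(v),\qquad\|M^*v\|^2\le2q(v).\tag{4}$$
The operator $M$ is *angle bounded* if there is $\nu\ge0$ such that
$$|\langle Mv,v'\rangle|\le\nu\sqrt{q(v)q(v')}\qquad\text{for all }v,v'.\tag{5}$$
The usual definition [13] imposes this bound on the skew part of $M$. The two forms are equivalent, by the Cauchy–Schwarz inequality for the symmetric part.

**Lemma 2.** *Let $T$ be linear and nonexpansive. If $T$ is self-adjoint or $M$ has closed range, then $M$ is angle bounded. If $T$ is an isometry and $M$ is angle bounded, then $M$ has closed range.*

**Proof.** The self-adjoint case is the Cauchy–Schwarz inequality. By (4), $\ker M=\ker M^*$. Let $\Pi$ be the projection onto $(\ker M)^\perp=\overline{\operatorname{ran}}\,M$. The range of $M$ is closed if and only if $\|\Pi v'\|\le c\|Mv'\|$ for some $c$ and all $v'$. This is equivalent to $|\langle Mv,v'\rangle|\le c\|Mv\|\|Mv'\|$ for all $v,v'$, which implies (5) by (4). For an isometry we have $\|Mv\|^2=2q(v)$, so the converse also holds. □

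For example, if $T$ is the right shift on $\ell^2$, then $M$ is injective and $\|M(e_1+\dots+e_n)\|=\sqrt2$. Hence $M$ is not angle bounded.

For a compact interval $\Omega$, let $\mathrm{DBSC}(\Omega)$ be the linear space of differences of two bounded upper semicontinuous functions on $\Omega$. The next fact is contained in Proposition 2.3 of Haydon, Odell and Rosenthal [14] and its proof. It is used only in Corollary 2.

**Lemma 3** ([14]). *The indicator function of $Z\subset\Omega$ belongs to $\mathrm{DBSC}(\Omega)$ if and only if $Z$ is a finite union of differences of closed sets.*

## 3. Main Results

Fix a nondegenerate compact interval $\Omega\subset(0,1)$. We consider Algorithm (3) for $\gamma\in\Omega$ under the following assumptions.

- **(A1)** $A:H_1\to H_1$ is $\beta$-inverse strongly monotone, and $B:H_1\to2^{H_1}$ is maximal monotone.
- **(A2)** $S_i:H_1\to H_1$ and $T:H_2\to H_2$ are nonexpansive.
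- **(A3)** $L:H_1\to H_2$ is linear, $\|L\|\le1$, and $\Gamma\ne\emptyset$.
- **(A4)** $x_1\in H_1$, $\alpha\in[0,1)$, $\lambda\in(0,\beta)$ and $\kappa_i\in(0,1)$ are independent of $\gamma$.

The bound on $\|L\|$ is a normalization, because replacing $(L,T,\gamma)$ by $(L/c,\,T(c\,\cdot)/c,\,c^2\gamma)$ leaves (3) unchanged. Throughout, we write
$$h=1-\alpha,\qquad D=L^*(I-T)L,\qquad\Phi=U_N\cdots U_1J^B_\lambda(I-\lambda A).$$
Then $x_{n+1}=\alpha x_n+h\Phi(x_n-\gamma Dx_n)$, where $\Phi$ is nonexpansive and fixes every point of $\Gamma$.

The iteration mapping is averaged and its fixed point set is $\Gamma$. Hence $\Gamma$ is closed and convex, $\|x_n-z\|$ is nonincreasing for each $z\in\Gamma$, and $\{x_n\}$ converges weakly to a point of $\Gamma$; see [4,11]. We define the *limit curve* $\varphi$ and the *limit radius* $\rho$ by
$$x_n(\gamma)\rightharpoonup\varphi(\gamma),\qquad\rho(\gamma)=\lim_{n\to\infty}\|x_n(\gamma)-\varphi(\gamma)\|.\tag{6}$$
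Each $x_n$ is continuous in $\gamma$, so $\varphi$ takes its values in a separable subspace.

**Definition 1.** Let $E$ be a separable Hilbert space, $\varphi:\Omega\to E$ and $\rho:\Omega\to[0,\infty)$.

(i) A mapping $T$ *generates* $(\varphi,\rho)$ if (6) holds for some Hilbert space $H_1\supset E$ and some choice of the remaining data satisfying (A1)–(A4).

(ii) The pair $(\varphi,\rho)$ is *admissible* if $\varphi$ and $\rho$ are bounded and the function $f(\gamma,z)=\rho(\gamma)^2+\|\varphi(\gamma)-z\|^2$ satisfies
$$\limsup_{\gamma\to\gamma_0}\ \sup_{z\in\varphi(\Omega)}\big(f(\gamma,z)-f(\gamma_0,z)\big)\le0\qquad\text{for all }\gamma_0\in\Omega.\tag{7}$$

We write $C$ for the closed convex hull of $\varphi(\Omega)$. The difference in (7) is continuous and affine in $z$, so the supremum may equally be taken over $C$.

**Theorem 1.** *Let $T:H_2\to H_2$ be nonexpansive, and let $(\varphi,\rho)$ be as in Definition 1.*

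*(i) If $T$ generates $(\varphi,\rho)$, then this pair is admissible.*

*(ii) If $T\neq I$ is linear and $I-T$ is angle bounded, then $T$ generates $(\varphi,\rho)$ if and only if $\varphi$ and $\rho$ are Lipschitz.*

*(iii) If $T$ is linear and $I-T$ is not angle bounded, then $T$ generates $(\varphi,\rho)$ if and only if this pair is admissible.*

*In the existence assertions, one can take $H_1$ separable, $L$ compact, $A=B=0$ and $N=1$, with any prescribed $\alpha\in[0,1)$ and $\kappa_1\in(0,1)$.*

Section 3.1 proves the necessary conditions. Sections 3.2–3.4 prove existence.

### 3.1. Necessary Conditions

**Proof of Theorem 1(i).** For $z\in\Gamma$, the numbers $f_n(\gamma,z)=\|x_n(\gamma)-z\|^2$ decrease to $f(\gamma,z)$. In particular, $f(\gamma,z)\le\|x_1-z\|^2$. Thus $\varphi$ and $\rho$ are bounded, and $C\subset\Gamma$ is weakly compact.

Fix $\gamma_0$ and $\delta>0$. The continuous affine functions $f_n(\gamma_0,\cdot)-f(\gamma_0,\cdot)$ are weakly continuous and decrease to zero on $C$. By Dini's theorem, one of them is at most $\delta$ on $C$. For this $n$, all $\gamma$ near $\gamma_0$ and all $z\in C$, the continuity of $x_n$ gives
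$$f(\gamma,z)\le f_n(\gamma,z)\le f_n(\gamma_0,z)+\delta\le f(\gamma_0,z)+2\delta.\qquad\square$$

**Proof of necessity in Theorem 1(ii).** Put $[v]=\langle Dv,v\rangle^{1/2}$ and $\mu=\min_{\gamma\in\Omega}\gamma(1-\gamma)$. By (4) and (5),
$$\|Dv\|^2\le2[v]^2,\qquad|\langle Dv,v'\rangle|\le\nu[v][v'],\qquad\|v-\gamma Dv\|^2\le\|v\|^2-2\mu[v]^2.$$
Let $z\in\Gamma$ and $x_n=x_n(\gamma)$. Since $Dz=0$, we have $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2h\mu[x_n-z]^2$. Therefore
$$h\sum_n[x_n-z]^2\le\frac{\|x_1-z\|^2}{2\mu}.\tag{8}$$
Put $d_n=x_n(\gamma)-x_n(\tilde\gamma)$ and $\delta=\gamma-\tilde\gamma$. The arguments of $\Phi$ in the two runs differ by $d_n-\tilde\gamma Dd_n-\delta D(x_n-z)$. The squared norm of this vector is at most
$$\|d_n\|^2-2\mu[d_n]^2+2(\nu+2)|\delta|[d_n][x_n-z]+2\delta^2[x_n-z]^2\le\|d_n\|^2+\frac{(\nu+3)^2}{2\mu}\delta^2[x_n-z]^2.$$
By convexity of the squared norm, $\|d_{n+1}\|^2-\|d_n\|^2$ is at most $h$ times the last term. Since $d_1=0$, inequality (8) yields
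$$\sup_n\|d_n\|\le\frac{\nu+3}{2\mu}\,\|x_1-z\|\,|\gamma-\tilde\gamma|.$$
Finally, $\|\varphi(\gamma)-\varphi(\tilde\gamma)\|\le\sup_n\|d_n\|$ and $|\rho(\gamma)-\rho(\tilde\gamma)|\le2\sup_n\|d_n\|$. □

### 3.2. Two Approximation Lemmas

The first lemma approximates an admissible pair from above by smooth pairs.

**Lemma 4.** *Let $(\varphi,\rho)$ be admissible. There are smooth mappings $p_k:\Omega\to C$ and $r_k:\Omega\to(0,\infty)$ such that the functions*
$$g_k(\gamma,z)=r_k(\gamma)^2+\|p_k(\gamma)-z\|^2$$
*are nonincreasing in $k$ and converge pointwise to $f$ on $\Omega\times C$. Moreover, $p_k(\gamma)\rightharpoonup\varphi(\gamma)$ for each $\gamma$.*

**Proof.** Functions of the displayed form are stable under convex combinations with smooth coefficients $\chi_i$, because
$$\sum_i\chi_i\big(r_i^2+\|p_i-z\|^2\big)=\sum_i\chi_i\big(r_i^2+\|p_i-p\|^2\big)+\|p-z\|^2,\qquad p=\sum_i\chi_ip_i.\tag{9}$$
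Let $\mathcal G$ consist of the functions $g$ of this form with $\inf_{\Omega\times C}(g-f)>0$. This set is nonempty because $f$ is bounded on $\Omega\times C$.

Take $g^1,g^2\in\mathcal G$, $\gamma_0\in\Omega$, and any $\delta>0$ with $g^1,g^2\ge f+3\delta$. By (7), each $t\in\Omega$ has an open neighborhood $O_t$ such that
$$f(\gamma,z)+\delta\le f(t,z)+2\delta\le\min\{g^1(\gamma,z),g^2(\gamma,z)\}\qquad(\gamma\in O_t,\ z\in C).$$
We may assume that $\gamma_0\notin O_t$ for $t\ne\gamma_0$. Choose a smooth partition of unity $\{\chi_i\}$ subordinate to a finite subcover $\{O_{t_i}\}$, and put
$$g(\gamma,z)=\sum_i\chi_i(\gamma)\big(f(t_i,z)+2\delta\big).$$
Then $g\in\mathcal G$, $g\le\min\{g^1,g^2\}$, and $g(\gamma_0,\cdot)=f(\gamma_0,\cdot)+2\delta$. Hence $\mathcal G$ is directed downward and has pointwise infimum $f$.

The space of continuous mappings $\Omega\to E\times\mathbb R$ is separable, so $\mathcal G$ has a uniformly dense sequence $\{\hat g_k\}$. Choose $g_1=\hat g_1$ and $g_{k+1}\in\mathcal G$ with $g_{k+1}\le\min\{g_k,\hat g_{k+1}\}$. Then $g_k\downarrow f$.

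Subtracting the limits at two points $z,z'\in C$ gives $\langle p_k(\gamma)-\varphi(\gamma),z-z'\rangle\to0$. If $p\in C$ is a weak cluster point of $\{p_k(\gamma)\}$, the choice $z=p$, $z'=\varphi(\gamma)$ shows that $p=\varphi(\gamma)$. □

The second lemma is the only place where the failure of angle boundedness is used.

**Lemma 5.** *Let $T$ be linear and nonexpansive, and suppose that $M=I-T$ is not angle bounded. Let $K_0$ be a skew-adjoint operator on a finite-dimensional Hilbert space $\mathcal V$, let $\mathcal F\subset H_2$ be a finite-dimensional subspace, and let $\delta>0$. Then there is a linear mapping $\Lambda:\mathcal V\to H_2$ such that*
$$\|\Lambda^*M\Lambda-K_0\|\le\delta,\qquad\operatorname{ran}\Lambda\perp M\mathcal F+M^*\mathcal F.$$

**Proof.** Choose $v_j,v'_j$ violating (5) with $\nu=j$. By (4), $q(v_j)$ and $q(v'_j)$ are positive. After rescaling, we may assume that
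$$\langle Mv_j,v_j'\rangle=1,\qquad q(v_j)=q(v'_j)<1/j.$$
The Cauchy–Schwarz inequality for $M+M^*$ gives $\langle Mv'_j,v_j\rangle\to-1$.

By (4), the images of $v_j$ and $v'_j$ under $M$ and $M^*$ tend to zero in norm. Consequently, the orthogonal projections $o_j,o'_j$ of $v_j,v'_j$ onto the finite-dimensional space $M\mathcal F+M^*\mathcal F$ tend to zero. Moreover,
$$\langle M(v_j-o_j),v'_j-o'_j\rangle=1-\langle Mv_j,o'_j\rangle-\langle o_j,M^*v'_j\rangle+\langle Mo_j,o'_j\rangle\to1.$$
In the same way, the other three pairings of $v_j-o_j$ and $v'_j-o'_j$ tend to $-1$, $0$ and $0$. After scaling, this proves the lemma for $\dim\mathcal V=2$.

In general, $\mathcal V$ is the orthogonal sum of $\ker K_0$ and invariant planes. Put $\Lambda=0$ on the kernel. Treat the planes one at a time, adding the ranges already constructed to $\mathcal F$. All off-diagonal blocks of $\Lambda^*M\Lambda$ then vanish. □

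### 3.3. A Continuous Model

We prove the two existence assertions together, distinguishing two cases.

- **Case 1.** $T\ne I$ is linear, and $\varphi,\rho$ are Lipschitz.
- **Case 2.** $T$ is linear, $I-T$ is not angle bounded, and $(\varphi,\rho)$ is admissible.

The orbits will consist of a point $p\in C$ and a bump function centered at $(s,\gamma m(s))\in\mathbb R^2$. The coordinate $s$ is a clock, and the second coordinate records $\gamma$ with magnification $m(s)$.

We define $p(s,\gamma)\in C$, $r(s,\gamma)\ge0$ and $m(s)\ge1$ for $s\ge32$. In Case 1, put $p=\varphi(\gamma)$, $r=\rho(\gamma)$ and $m=1$.

In Case 2, fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,5/4]$ and $1$ on $[7/4,\infty)$. For $s\in I_k=[2^k,2^{k+1}]$, $k\ge5$, write $\chi_k=\chi(2^{-k}s)$. Using Lemma 4 and (9), define
$$r^2+\|p-z\|^2=(1-\chi_k)g_k+\chi_kg_{k+1},\qquad m=(1-\chi_k)2^{k/2}+\chi_k2^{(k+1)/2},$$
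with $p=(1-\chi_k)p_k+\chi_kp_{k+1}$. These functions are smooth, $m(s)\asymp\sqrt s$, and $m^{(j)}(s)=O(s^{1/2-j})$.

The mapping $(t,\gamma)\mapsto(p,r)(2^kt,\gamma)$ on $[1,2]\times\Omega$ depends only on $(p_k,r_k)$ and $(p_{k+1},r_{k+1})$. We repeat each term of the sequence in Lemma 4 sufficiently often that the $C^3$ norm of this mapping is $O(k)$. Thus, in Case 2,
$$\|\partial_s^i\partial_\gamma^j(p,r)\|=O(s^{-i}\log s)\qquad(i+j\le3).\tag{10}$$

In both cases, $p$ and $r$ are bounded, and as $s$ increases to infinity,
$$r^2+\|p-z\|^2\downarrow f(\gamma,z)\quad(z\in C),\qquad p\rightharpoonup\varphi(\gamma).\tag{11}$$
Differentiating the first expression in $s$ and then taking $z=p$ shows that $r_s\le0$. Here and below, the subscripts $s$ and $\gamma$ denote partial derivatives.

Call $s$ *idle* if $s\in[2^k-1,2^k+2]$ for some $k\ge6$. For such $s$, the functions $p(\cdot,\gamma)$, $r(\cdot,\gamma)$ and $m$ are constant on $[s-1,s+1]$.

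Choose a smooth even function $b\ge0$, supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$, with $\int b^2=1$. Put $R=b*b$. This function is even and nonnegative, with $R(0)=1$ and $R''(0)<0$. It is nonincreasing on $[0,\infty)$, as one sees by writing $b$ as a mixture of indicators of centered intervals. For $\sigma,\xi\in\mathbb R^2$, define
$$u(\sigma)(\xi)=b(\xi_1-\sigma_1)\,b(\xi_2-\sigma_2).$$
Then $\langle u(\sigma),u(\tilde\sigma)\rangle=R(\sigma_1-\tilde\sigma_1)R(\sigma_2-\tilde\sigma_2)$ in $L^2(\mathbb R^2)$. We always evaluate $u$ and $\partial_ju=\partial u/\partial\sigma_j$ at $\sigma=(s,\gamma m(s))$.

In the space $H=E\oplus L^2(\mathbb R^2;\mathbb R^2)$, put
$$X(s,\gamma)=p+au,\qquad a=(r,\tau)\in\mathbb R^2,\qquad\tau=s^{-1/8}.$$
Extend $m$ by a constant to $s<32$. Let $K$ act as zero on $E$, and as $m'(\xi_1)\,\partial/\partial\xi_2$ on smooth compactly supported functions. This operator is skew-symmetric. Define
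$$W=-X_s-\gamma KX=-p_s-a_su-a\,\partial_1u+G,\qquad G=\gamma\big(m'(\xi_1)-m'(s)\big)a\,\partial_2u.\tag{12}$$

From now on, $64\le s\le\tilde s$, and a tilde denotes evaluation at $(\tilde s,\tilde\gamma)$. All estimates are uniform in $\gamma,\tilde\gamma\in\Omega$ and $z\in C$. Put
$$\Delta=\min\{1,\ |\sigma-\tilde\sigma|_\infty\}.$$
The properties of $R$ give, for some $c_0>0$,
$$0\le\langle u,\tilde u\rangle\le1-c_0\Delta^2,\qquad\langle\partial_1u,\tilde u\rangle=-\langle\partial_1\tilde u,u\rangle\ge0,\qquad\langle\partial_1u,u\rangle=0.\tag{13}$$
If $\Delta<1$, then $\tilde s-s\le\Delta$ and, since $m'$ is bounded, $|\gamma-\tilde\gamma|=O(\Delta/m(s))$.

Say that a function $Z(s,\gamma)$ has *order* $j\ge0$ if three quantities are $O(s^{-j})$: its norm, its local Lipschitz constant in $s$, and its Lipschitz constant in $\gamma$ divided by $m(s)$. Orders add under multiplication. Considering $\Delta<1$ and $\Delta=1$ separately, we see that a function of order $j$ satisfies
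$$\|Z-\tilde Z\|=O(s^{-j}\Delta).\tag{14}$$

The function $u$ and its $\sigma$-derivatives have order $0$. So do $p$, $a$ and their first two $s$-derivatives, by (10) in Case 2 and by the Lipschitz hypothesis in Case 1. On the support of $u$, the factor $m'(\xi_1)-m'(s)$ and its $s$-derivative are $O(s^{-3/2})$. Therefore $G$ has order $3/2$, while $X$, $X_s$, $X_{ss}$, $KX$ and $W$ have order $0$.

**Lemma 6.** *There is $c>0$ such that the following hold for all sufficiently large $s$ and all $\tilde s\ge s$:*

*(a) $\langle W,X-z\rangle\ge cs^{-5/4}$ for $z\in C$;*

*(b) $\langle W,X-\tilde X\rangle\ge cs^{-5/4}\Delta^2$ if $\Delta=1$ or $s$ is idle;*

*(c) $\langle W-\tilde W,X-\tilde X\rangle\ge cs^{-5/4}\Delta^2$.*

**Proof.** (a) Since $\langle KX,X-z\rangle=0$, relation (11) gives
$$\langle W,X-z\rangle=-\tfrac12\partial_s\|X-z\|^2\ge-\tau\tau_s=\tfrac18s^{-5/4}.$$

(b) If $\Delta=1$, the supports of $u$ and $\tilde u$ meet in a null set. Hence $\langle W,X-\tilde X\rangle=\langle W,X-\tilde p\rangle$, and (a) applies. If $s$ is idle, then $p_s$, $r_s$ and $G$ vanish. By (13) and $\tilde\tau\le\tau$,
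$$\langle W,X-\tilde X\rangle=-\tau_s\big(\tau-\tilde\tau\langle u,\tilde u\rangle\big)+(a\cdot\tilde a)\langle\partial_1u,\tilde u\rangle\ge-\tau_s\tau\,c_0\Delta^2.$$

(c) If $\Delta=1$, the left side equals $\langle W,X-\tilde p\rangle+\langle\tilde W,\tilde X-p\rangle$, and (a) applies again. Let $\Delta<1$. The terms containing $\partial_1u$ and $\partial_1\tilde u$ cancel by (13), which leaves
$$\begin{aligned}\langle W-\tilde W,X-\tilde X\rangle={}&-(a_s\cdot\tilde a+\tilde a_s\cdot a)\big(1-\langle u,\tilde u\rangle\big)\\&-\langle p_s-\tilde p_s,p-\tilde p\rangle-(a_s-\tilde a_s)\cdot(a-\tilde a)+\langle G-\tilde G,X-\tilde X\rangle.\end{aligned}$$
Since $r\ge0$ and $r_s\le0$ everywhere, the first line is at least $-\tau_s\tilde\tau c_0\Delta^2\ge\frac{c_0}{16}s^{-5/4}\Delta^2$.

In the second line, the term with $G$ is $O(s^{-3/2}\Delta^2)$ by (14), and the contribution of $\tau$ is $O(s^{-3}\Delta^2)$. The contribution of $(p,r)$ is zero in Case 1. In Case 2, it is bounded by
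$$O(s^{-3/2}\Delta\log s)\cdot O(s^{-1/2}\Delta\log s),$$
by (10). The second line is therefore $o(s^{-5/4})\Delta^2$. □

### 3.4. Construction of the Data

Fix $\alpha\in[0,1)$ and $\kappa=\kappa_1\in(0,1)$. Put $\theta=1/(h\kappa)$, $H_1=H\oplus\mathbb R$, $A=B=0$ and $N=1$.

**Step 1: the operator $L$.** Since $T\neq I$, by (4) we can choose $v_0\in H_2$ with
$$\|v_0\|\le\tfrac12,\qquad0<\omega:=q(v_0)\le h\kappa/2.$$
We now define finite-rank operators $\Lambda_k:H\to H_2$ for $k\ge5$. In Case 1, put $\Lambda_k=0$.

In Case 2, let $\mathcal H_k\subset H$ consist of the functions supported in the strip $\frac54\,2^k\le\xi_1\le\frac74\,2^k$. The function $m'(\xi_1)$ vanishes outside these strips. For $s\in I_k$, the support of $u$ meets no strip other than the $k$th. Let $\mathcal C_k$ be the compact set of values of $X$, $X_s$ and $X_\gamma$ on $I_k\times\Omega$.

Replacing $\partial/\partial\xi_2$ in $K$ by a central difference quotient gives a bounded skew-adjoint operator on $\mathcal H_k$, which we extend by zero on $\mathcal H_k^\perp$. As the mesh tends to zero, these operators converge to $K$ uniformly on $\mathcal C_k$, because the functions concerned have uniformly bounded supports and second derivatives. Each of these bounded operators is in turn approximated, uniformly on $\mathcal C_k$, by its compressions to finite-dimensional subspaces of $\mathcal H_k$.

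Lemma 5 now provides, successively for $k=5,6,\dots$, a finite-rank operator $\Lambda_k$ that vanishes on $\mathcal H_k^\perp$ and satisfies
$$\|\Lambda_k^*M\Lambda_k\psi-K\psi\|\le4^{-k}\qquad(\psi\in\mathcal C_k).\tag{15}$$
In applying that lemma, we take $\mathcal F$ to be the span of $v_0$ and the ranges already constructed.

In both cases, choose decreasing numbers $0<\varepsilon_k\le4^{-k}$ with $\sqrt{\varepsilon_k/h}\,\|\Lambda_k\|\le2^{-k}$. Define
$$L(x,t)=tv_0+\sum_{k\ge5}\sqrt{\varepsilon_k/h}\,\Lambda_kx.$$
This operator is compact, vanishes on $E$, and has norm at most $1$. The orthogonality in Lemma 5 gives
$$D(x,t)=\Big(h^{-1}\sum_{k\ge5}\varepsilon_k\Lambda_k^*M\Lambda_kx,\ \omega t\Big).$$

Let $\varepsilon(s)$ be the continuous function that equals $\varepsilon_k$ on $[2^k+1,2^{k+1}]$ and whose square root is affine on each interval $[2^k,2^k+1]$, $k\ge6$. It is positive and nonincreasing, and $\sqrt\varepsilon$ has order $1$.

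For $s\in I_k$, put $e=\Lambda_k^*M\Lambda_kX-KX$. Both $KX$ and $e$ vanish at idle $s$. By (15), $e$ has order $2$; in Case 1 it is zero. Since $\varepsilon(s)=\varepsilon_k$ at every non-idle $s\in I_k$, we have
$$hDX=\varepsilon\,(KX+e).\tag{16}$$

**Step 2: the discrete inequalities.** Define
$$Y=X-\gamma DX,\qquad w=X(s,\gamma)-X(s+\varepsilon(s),\gamma)-h\gamma DX(s,\gamma).$$
By Taylor's formula, (12) and (16), we have $w=\varepsilon V$, where
$$V=W-\gamma e-\varepsilon\int_0^1(1-t)X_{ss}(s+t\varepsilon,\gamma)\,dt.\tag{17}$$
Thus $V-W$ and $Y-X$ have order $2$. We claim that there is $s_*$ such that, for $s_*\le s\le\tilde s$ and $z\in C$,
$$2\langle w,Y-z\rangle\ge\theta\|w\|^2,\qquad2\langle w-\tilde w,Y-\tilde Y\rangle\ge\theta\|w-\tilde w\|^2.\tag{18}$$

By Lemma 6(a), $\langle w,Y-z\rangle\ge\varepsilon\big(cs^{-5/4}-O(s^{-2})\big)$, whereas $\|w\|^2=O(\varepsilon s^{-2})$. This proves the first inequality. For the second, write
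$$\langle w-\tilde w,Y-\tilde Y\rangle=\tilde\varepsilon\langle V-\tilde V,Y-\tilde Y\rangle+(\varepsilon-\tilde\varepsilon)\langle V,Y-\tilde Y\rangle.\tag{19}$$
By Lemma 6(c) and (14), the first summand is at least $\tilde\varepsilon\big(cs^{-5/4}-O(s^{-2})\big)\Delta^2$. We show that the second summand is at least
$$(\varepsilon-\tilde\varepsilon)cs^{-5/4}\Delta^2-O(\varepsilon s^{-2}\Delta^2).\tag{20}$$

This is trivial if $\varepsilon=\tilde\varepsilon$, and it follows from Lemma 6(b) if $\Delta=1$. In the remaining case, $[s,\tilde s]$ has length less than $1$ and meets some interval $[2^k,2^k+1]$. Then $s$ and $\tilde s$ are idle, so $Y=X$ and $\tilde Y=\tilde X$, and (17) gives $\|V-W\|=O(\varepsilon)$. By Lemma 6(b),
$$\langle V,Y-\tilde Y\rangle\ge cs^{-5/4}\Delta^2-O(\varepsilon\Delta).$$
Since $0\le\varepsilon-\tilde\varepsilon=O(s^{-2}\Delta)$, the bound (20) follows.

Consequently, (19) is at least $\varepsilon\big(cs^{-5/4}-O(s^{-2})\big)\Delta^2$. On the other hand,
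$$\varepsilon-\tilde\varepsilon\le2\sqrt\varepsilon\big(\sqrt\varepsilon-\sqrt{\tilde\varepsilon}\big)=O(\sqrt\varepsilon\,s^{-1}\Delta),$$
and hence
$$\|w-\tilde w\|^2\le\big(\tilde\varepsilon\|V-\tilde V\|+(\varepsilon-\tilde\varepsilon)\|V\|\big)^2=O(\varepsilon s^{-2}\Delta^2).$$
This proves (18). Expanding the squares, we can rewrite (18) as
$$\|Y-\theta w-z\|\le\|Y-z\|,\qquad\|(Y-\theta w)-(\tilde Y-\theta\tilde w)\|\le\|Y-\tilde Y\|.\tag{21}$$

**Step 3: the starting point and the mapping $S_1$.** Put $s_2=s_*$ and $s_{n+1}=s_n+\varepsilon(s_n)$. Since $\varepsilon$ is positive and continuous, $s_n\to\infty$. For $n\ge2$, let $X_n,Y_n,w_n$ be the values of $X,Y,w$ at $(s_n,\gamma)$. For $n=1$, put $X_1=Y_1=0$ and $w_1=-X_2$. Then
$$X_{n+1}=X_n-h\gamma DX_n-w_n\qquad(n\ge1).\tag{22}$$
For a constant $t_1>0$ to be chosen, define
$$\eta_n=(1-\gamma\omega)t_n,\qquad t_{n+1}=\alpha t_n+h(1-\kappa)\eta_n.$$
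We have $0<t_{n+1}\le(1-h\kappa)t_n$, so $t_n\to0$. Prescribe
$$S_1(Y_n,\eta_n)=(Y_n-\theta w_n,\,0)\quad(n\ge1,\ \gamma\in\Omega),\qquad S_1(z,0)=(z,0)\quad(z\in C).$$

We check the nonexpansive inequality for any two of these prescriptions. This also shows that they are consistent.

- If neither has index $n=1$, the inequality follows from (21), or is trivial when both points lie in $C$.
- Suppose that exactly one has index $n=1$. We have $\eta_1\ge(1-h\kappa/2)t_1$, while the last coordinate of the other argument is at most $(1-h\kappa)t_1$. The arguments are therefore at distance at least $h\kappa t_1/2$. All prescribed values lie in a bounded set independent of $t_1$.
- Suppose that both have index $n=1$. The arguments are at distance $\omega t_1|\gamma-\tilde\gamma|$. The values are at distance $\theta\|X(s_*,\gamma)-X(s_*,\tilde\gamma)\|$, and $X(s_*,\cdot)$ is Lipschitz.

For sufficiently large $t_1$, all these inequalities hold. By Lemma 1, $S_1$ extends to a nonexpansive mapping of $H_1$. Since $L$ vanishes on $E$, we have $C\subset\Gamma$, and (A1)–(A4) are satisfied.

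**Step 4: the limit.** Start Algorithm (3) at $x_1=(0,t_1)$, which does not depend on $\gamma$. If $x_n=(X_n,t_n)$, then $y_n=(Y_n,\eta_n)$ and
$$U_1y_n=\big(Y_n-w_n/h,\ (1-\kappa)\eta_n\big).$$
By (22), $x_{n+1}=(X_{n+1},t_{n+1})$. Thus $x_n=(X_n,t_n)$ for all $n$.

The supports of the bumps leave every bounded set, so $au\rightharpoonup0$. By (11), $x_n(\gamma)\rightharpoonup\varphi(\gamma)$. Evaluating $p$, $r$ and $\tau$ at $(s_n,\gamma)$, we also obtain
$$\|x_n(\gamma)-\varphi(\gamma)\|^2=r^2+\|p-\varphi(\gamma)\|^2+\tau^2+t_n^2\to f(\gamma,\varphi(\gamma))=\rho(\gamma)^2.$$
This completes the proof of Theorem 1. □

## 4. Some Deduced Results

Say that $\varphi$ *is a limit curve* if some nonexpansive $T$ generates $(\varphi,\rho)$ for some $\rho$. By Theorem 1 and Lemma 2, this holds exactly when $(\varphi,\rho)$ is admissible for some $\rho$. In that case, $T$ can be taken to be the shift on $\ell^2$.

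**Corollary 1.** *A mapping $\varphi:\Omega\to\mathbb R^d$ is a limit curve if and only if each of its coordinates belongs to $\mathrm{DBSC}(\Omega)$.*

**Proof.** Let $(\varphi,\rho)$ be admissible. For $z,z'\in\varphi(\Omega)$, the functions $f(\cdot,z)$ and $f(\cdot,z')$ are bounded and upper semicontinuous. Their difference is $2\langle\varphi,z'-z\rangle$ plus a constant. Hence $\langle\varphi,v\rangle\in\mathrm{DBSC}(\Omega)$ for every $v$ in the span of these differences $z'-z$. For $v$ orthogonal to that span, $\langle\varphi,v\rangle$ is constant.

Conversely, let $\varphi_j=u_j-v_j$ with $u_j,v_j$ bounded and upper semicontinuous. Put $\ell=\sup\|\varphi\|$ and
$$\rho^2=c+2\ell\sum_j(u_j+v_j)-\|\varphi\|^2,$$
where $c$ is large enough to make the right side nonnegative. Then
$$f(\gamma,z)=c+\|z\|^2+2\sum_j\big((\ell-z_j)u_j(\gamma)+(\ell+z_j)v_j(\gamma)\big).$$
For $z\in\varphi(\Omega)$, the coefficients $\ell\pm z_j$ lie in $[0,2\ell]$, so (7) holds. □

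Combining Corollary 1 with Lemma 3 describes how the algorithm can switch between two solutions.

**Corollary 2.** *Let $Z\subset\Omega$, and let $z_0\neq z_1$ be points of $\mathbb R^d$. The mapping equal to $z_1$ on $Z$ and to $z_0$ elsewhere is a limit curve if and only if $Z$ is a finite union of differences of closed sets.*

**Corollary 3.** *Every limit curve is norm continuous at each point of a dense $G_\delta$ subset of $\Omega$. A curve in a separable Hilbert space can be obtained with strong convergence for every $\gamma$ if and only if it is norm continuous.*

**Proof.** Taking $z=\varphi(\gamma_0)$ in (7) gives
$$\limsup_{\gamma\to\gamma_0}\big(\rho(\gamma)^2+\|\varphi(\gamma)-\varphi(\gamma_0)\|^2\big)\le\rho(\gamma_0)^2.$$
Thus $\rho$ is upper semicontinuous, so its points of continuity form a dense $G_\delta$ set. At each of them, $\varphi$ is norm continuous. In particular, $\varphi$ is continuous if $\rho=0$. Conversely, $(\varphi,0)$ is admissible whenever $\varphi$ is continuous. □

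**Corollary 4.** *Theorem 1(i)–(iii) also holds for Algorithm (1).*

**Proof.** Algorithm (1) is the case $\alpha=0$, $A=0$, $S_i=I$ of (3), so the necessary conditions apply. For existence, use the construction with $\alpha=0$ and $\kappa_1=1/2$. Then $U_1$ is firmly nonexpansive. By Minty's theorem [11], it equals $J^B_\lambda$ for some maximal monotone operator $B$. □

## 5. Applications

### 5.1. Linear Constraints

For a linear isometry $T\ne I$, Theorem 1 and Lemma 2 give a simple test. If $I-T$ has closed range, then $T$ generates exactly the Lipschitz pairs. Otherwise, it generates all admissible pairs.

The alternative depends on the mapping that describes the constraint. For instance, the zero operator and the shift on $\ell^2$ both express the condition $Lx=0$, but they fall on opposite sides of the dichotomy. Averaging $T$ with the identity does not change the side, since it only rescales $I-T$. Symmetrization always leads to the Lipschitz side.

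**Theorem 2.** *Assume (A1)–(A4), with $T$ linear. Replacing $T$ by $(T+T^*)/2$ in (3) leaves $\Gamma$ unchanged and makes the limit curve and the limit radius Lipschitz.*

**Proof.** By (4), $\ker(M+M^*)=\ker M$, so the fixed point set is unchanged. The new mapping is self-adjoint and nonexpansive. Lemma 2 and the estimate in Section 3.1 now apply. □

### 5.2. Convex Constraints

The experiment in [4] that prompted our question uses a metric projection for $T$. In that setting, the limit curve is again Lipschitz.

**Theorem 3.** *Assume (A1)–(A4), with $T=P_Q$ for a nonempty closed convex set $Q\subset H_2$. Then*
$$\|\varphi(\gamma)-\varphi(\tilde\gamma)\|\le\frac{|\gamma-\tilde\gamma|}{\sqrt{\gamma\tilde\gamma}}\operatorname{dist}(x_1,\Gamma)\qquad(\gamma,\tilde\gamma\in\Omega).$$

**Proof.** Let $d_n$ and $\delta$ be as in Section 3.1. Put $e_n=(I-P_Q)Lx_n(\gamma)$, $\tilde e_n=(I-P_Q)Lx_n(\tilde\gamma)$ and $\zeta_n=\gamma e_n-\tilde\gamma\tilde e_n$. The vectors $\gamma e_n$ and $\tilde\gamma\tilde e_n$ are normal to $Q$ at the respective projections. Monotonicity of the normal cone therefore gives
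$$\langle Ld_n,\zeta_n\rangle\ge\langle e_n-\tilde e_n,\zeta_n\rangle=\tilde\gamma^{-1}\langle\zeta_n-\delta e_n,\zeta_n\rangle.$$
Since $\|L\|\le1$ and $\tilde\gamma<1$,
$$\|d_n-L^*\zeta_n\|^2\le\|d_n\|^2-\tilde\gamma^{-1}\big(\|\zeta_n\|^2-2\delta\langle e_n,\zeta_n\rangle\big)\le\|d_n\|^2+\tilde\gamma^{-1}\delta^2\|e_n\|^2.$$
Hence $\|d_{n+1}\|^2\le\|d_n\|^2+h\tilde\gamma^{-1}\delta^2\|e_n\|^2$.

For $z\in\Gamma$, the inequality $\langle e_n,Lx_n-Lz\rangle\ge\|e_n\|^2$ gives $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-h\gamma\|e_n\|^2$. Summing both estimates yields $\|d_n\|^2\le\delta^2\|x_1-z\|^2/(\gamma\tilde\gamma)$. The result follows from the weak lower semicontinuity of the norm. □

## 6. Conclusions

Condition (7) is the only restriction on how the limit and the limit radius of Algorithm (3) can depend on $\gamma$. For curves in $\mathbb R^d$, it singles out the differences of bounded semicontinuous functions. A linear nonexpansive mapping $T\ne I$ generates either exactly the Lipschitz pairs or all admissible pairs, according to whether or not $I-T$ is angle bounded.

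Two problems are left open. We have not classified the curves generated by an individual nonlinear mapping $T$. We have also not determined which continuous curves occur when $H_1$ itself must be finite-dimensional.
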